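# A Short Proof of the Asymptotic Unbiasedness of the High-Dimensional AIC in Normal Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the criterion HAIC, which Sakurai, Nakada and Fujikoshi (2012) introduced for choosing among redundancy models in multiple-groups discriminant analysis. They showed that HAIC estimates the AIC type of risk with bias $O(N^{-1/2})$ when the dimensions grow in proportion to the sample size $N$. We give a short, self-contained proof. Gaussian integration by parts yields an exact formula that already contains the correction polynomial of HAIC, and one concentration lemma then handles both the bias term and its estimator. We assume a fixed number of normal populations with a common covariance matrix; the candidate model need not be true. When the ratio of the dimension to $N$ is bounded away from one, the bias of HAIC is shown to be $O(N^{-1})$, uniformly in the means, the covariance matrix and the candidate model.

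*AMS 2000 subject classification:* primary 62H12; secondary 62H30

*Key Words and Phrases:* AIC, Bias correction, Discriminant analysis, High dimension, Noncentral Wishart matrix, Stein's identity.

## 1. Introduction

The subject of this paper is the bias correction of AIC for variable selection among $q+1$ normal populations with a common covariance matrix. Each candidate is a redundancy model in the sense of Rao (1948): $k$ of the $p$ variables are retained, and the others are supposed to add no information about the groups.

Fujikoshi (1985) evaluated the bias term for fixed $p$ and large sample size $N$. Fujikoshi (2002) let $p$ increase, for two groups and under a restriction on the noncentrality. Sakurai, Nakada and Fujikoshi (2012), referred to below as SNF, treated any fixed number of groups. Their main results are an expansion of the bias term (their Theorem 3.3) and the asymptotic unbiasedness of the resulting criterion HAIC (their Theorem 4.2).

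Their proof, the only one we know of, has four stages. A noncentral Wishart matrix is reduced to fixed dimension by the decomposition of Kabe (1964). Its inverse is expanded to second order, by a lemma adapted from Fujikoshi (1985) and stated without proof. The cases $k>q$, $k=q$ and $k<q$ are then examined separately. Finally, the estimator is analysed through a second reduction, due to Wakaki, Fujikoshi and Ulyanov (2002), and a normal limit.

We replace these stages by two steps, for fixed $q$ and $p/N$ bounded away from one. First, integration by parts gives an exact formula for the expectation in question (Theorem 3.1). The terms that grow with $N$ appear explicitly, so no second-order coefficient has to be calculated. Second, the random matrix left in that formula and the one used by HAIC both concentrate at the same population matrix (Lemma 3.1). This needs only the mean and variance of a ratio of two independent scalar variables. The argument improves the remainders from $O(N^{-1/2})$ to $O(N^{-1})$ and needs no bound on the noncentrality. A short supplement, based on an idea of SNF, extends the expansion of the bias term to $p/N\to1$.

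The integration by parts is that of Stein (1981). The matrix $Y(Y'Y)^{-1}$ to which we apply it is the shrinkage direction of Efron and Morris (1972), and the rules for differentiating it are standard. Matsuda (2022) used the same calculus to study the corrected AIC in correctly specified regression. Hillier and Kan (2021) obtained an expression for the mean of an inverse noncentral Wishart matrix by equivariance, which we do not need. We have not found the formula of Theorem 3.1 in the literature.

## 2. Preliminaries

We observe independent samples of sizes $N_i\ge1$ from $N_p(\boldsymbol\mu^{(i)},\Sigma)$, $i=1,\dots,q+1$, where $\Sigma>0$ and $N=\sum N_i$. Write $\bar{\boldsymbol x}^{(i)}$ for the group means and $\bar{\boldsymbol x}$ for the overall mean. Let $W$, $B$ and $T=W+B$ be the within-groups, between-groups and total matrices of sums of squares and products. Put

$$
\bar{\boldsymbol\mu}=\sum_i\frac{N_i}{N}\boldsymbol\mu^{(i)},\qquad
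\Xi=\sum_i\frac{N_i}{N}(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})(\boldsymbol\mu^{(i)}-\bar{\boldsymbol\mu})'.
$$

We denote the leading $j\times j$ blocks of these matrices by $W_j,B_j,T_j,\Sigma_j,\Xi_j$, and the first $k$ components of a vector $\boldsymbol x$ by $\boldsymbol x_1$.

The model $M_k$ states that the conditional distribution of the last $p-k$ variables, given the first $k$, is the same in all groups. We do not assume that it holds. Let $\ell_k$ be $-2$ times the maximized log-likelihood under $M_k$. The risk $R_k$ is the expectation of $-2$ times the log-likelihood of the fitted model on an independent copy of the data. The bias term is $b_k=R_k-\mathrm E(\ell_k)$.

We use two classical facts.

**(F1)** (Stein (1981, Lemma 1)). If $y\sim N(\mu,1)$, $f$ is continuously differentiable on $\mathbb R$, and $\mathrm E|f'(y)|<\infty$, then $\mathrm E[(y-\mu)f(y)]=\mathrm Ef'(y)$.

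**(F2)** (Muirhead (1982, Theorem 3.2.12)). Let $W\sim W_p(m,I_p)$ with $m\ge p$, and let $\boldsymbol w$ be independent of $W$ and almost surely nonzero. Then $\boldsymbol w'\boldsymbol w/\boldsymbol w'W^{-1}\boldsymbol w$ is distributed as $\chi^2_{m-p+1}$, independently of $\boldsymbol w$. In particular, $\mathrm E(W^{-1})=I_p/(m-p-1)$ if $m>p+1$.

We first rederive the known expression for $b_k$ (see Fujikoshi (2002)). Under $M_k$, the marginal distribution of the first $k$ variables and the common regression of the others on them are fitted separately. With $\varphi$ denoting a normal density, the fitted density in group $i$ is therefore

$$
\varphi(\boldsymbol z_1;\bar{\boldsymbol x}_1^{(i)},W_k/N)\,
\frac{\varphi(\boldsymbol z;\bar{\boldsymbol x},T/N)}{\varphi(\boldsymbol z_1;\bar{\boldsymbol x}_1,T_k/N)} .
$$

The normalizing constants cancel in $b_k$. Summed over the original data, the three quadratic forms contribute $Nk+Np-Nk$. For the new data, the expected sums of squares and products about the $\bar{\boldsymbol x}^{(i)}$ and about $\bar{\boldsymbol x}$ are $(N+q+1)\Sigma$ and $(N+1)\Sigma+N\Xi$, respectively. Since $W$ is independent of the group means and $T$ is independent of $\bar{\boldsymbol x}$, (F2) gives

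$$
b_k=b^*+NF_p-NF_k,\qquad b^*=-Np+\frac{Nk(N+q+1)}{N-k-q-2},\tag{2.1}
$$

for $k\le N-q-3$ and $p\le N-3$, where

$$
F_j=\mathrm E\big[\operatorname{tr}T_j^{-1}\{(N+1)\Sigma_j+N\Xi_j\}\big].\tag{2.2}
$$

Next we recall the quantities introduced by SNF. For $j=k,p$, let $\omega_{j1},\dots,\omega_{jq}$ be the nonzero roots of $\Sigma_j^{-1}\Xi_j$, completed by zeros. For $i=1,2$, put

$$
\eta_{ij}=\sum_{l=1}^q(1+\omega_{jl})^{-i},\qquad
\hat\eta_{ij}=\Big(1-\frac jN\Big)^{-i}\big\{\operatorname{tr}(I_j+W_j^{-1}B_j)^{-i}-(j-q)\big\}.
$$

Let $K_j=2(q+2)\eta_{1j}-\eta_{2j}-\eta_{1j}^2$, and define $\hat K_j$ from $\hat\eta_{1j},\hat\eta_{2j}$ in the same way. In SNF, $K_p$ and $K_k$ are written $K_\omega$ and $K_\psi$. With

$$
\beta_j(K)=\frac{N\{(N+1)j-q(q+3)\}+(N-q-2)K}{N-j-2},
$$

their approximation to $b_k$ and its estimator are

$$
b_{HD}=b^*+\beta_p(K_p)-\beta_k(K_k),\qquad
\hat b_{HD}=b^*+\beta_p(\hat K_p)-\beta_k(\hat K_k),\tag{2.3}
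$$

and their criterion is $\mathrm{HAIC}=\ell_k+\hat b_{HD}$.

Our main framework is

$$
\mathrm{HD}:\quad q\text{ fixed},\quad N\to\infty,\quad 1\le k\le p\le c_1N\ \text{ for a constant }c_1<1 .
$$

It contains the large-sample case and both frameworks of SNF. These are HD1, where $k$ is fixed and $p/N\to c_0\in(0,1)$, and HD2, where $p/N$ and $k/N$ both have limits in $(0,1)$. Throughout, the constants in $O(\cdot)$ depend only on $q$ and, under HD, on $c_1$.

## 3. Evaluation of the Bias Term

The indices $p$ and $k$ enter (2.1) and (2.3) through separate terms of the same form. It is thus enough to study $F_p$ and $\hat K_p$. The results for $F_k$ and $\hat K_k$ follow on applying the same statements to the first $k$ variables.

### 3.1 Canonical Form

The quantities $F_p$, $K_p$ and $\hat K_p$ are invariant under nonsingular linear transformations of the variables, so we take $\Sigma=I_p$. Multiply the $N\times p$ data matrix on the left by an orthogonal matrix whose first row is constant and whose next $q$ rows span the contrasts between groups. Deleting the first row leaves an $(N-1)\times p$ matrix $Y$ of independent normal variables with unit variance, such that

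$$
Y=\begin{pmatrix}Z\\ Y_2\end{pmatrix},\quad
\Lambda=\mathrm E(Y)=\begin{pmatrix}\Lambda_1\\ O\end{pmatrix},\quad
B=Z'Z,\quad W=Y_2'Y_2,\quad \Lambda'\Lambda=N\Xi .
$$

Here $Z$ and $\Lambda_1$ are $q\times p$. The matrix $W\sim W_p(N-q-1,I_p)$ is independent of $Z$, and $T=Y'Y$.

With $\rho=1-p/N$, we introduce three $q\times q$ matrices:

$$
D=\Big(I_q+\frac1N\Lambda_1\Lambda_1'\Big)^{-1},\qquad
\hat D=\rho^{-1}(I_q+ZW^{-1}Z')^{-1},\qquad
\tilde D=I_q-ZT^{-1}\Lambda_1' .
$$

For a $q\times q$ matrix $C$, put

$$
\kappa(C)=2(q+2)\operatorname{tr}C-\operatorname{tr}C^2-(\operatorname{tr}C)^2 .
$$

Reversing the order of a product of two matrices does not change its nonzero roots. Hence, whichever of $p$ and $q$ is larger, $\eta_{ip}=\operatorname{tr}D^i$ and $\hat\eta_{ip}=\operatorname{tr}\hat D^i$, so that

$$
K_p=\kappa(D),\qquad \hat K_p=\kappa(\hat D).\tag{3.1}
$$

Since $0<D\le I_q$, the number $K_p$ is bounded.

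### 3.2 Two Basic Results

The first result is exact.

**Theorem 3.1.** *If $N-p-q\ge5$, then for every $\Lambda_1$,*

$$
(N-p-2)F_p=(N+1)p-q(q+3)+\mathrm E\,\kappa(\tilde D)+\frac{2}{N-p-3}\,\mathrm E\operatorname{tr}(\tilde D-\tilde D^2).
$$

The second result allows both $\tilde D$ and $\hat D$ to be replaced by $D$.

**Lemma 3.1.** *Let $h(C)$ be any of $\operatorname{tr}C$, $\operatorname{tr}C^2$ and $(\operatorname{tr}C)^2$. Under* HD, *uniformly in $\Lambda_1$,*

$$
\mathrm E\,h(\tilde D)=h(D)+O(N^{-1}),\qquad \mathrm E\,h(\hat D)=h(D)+O(N^{-1}).
$$

Both are proved in the Appendix.

### 3.3 Evaluation of (2.2)

Under HD, Theorem 3.1, Lemma 3.1 and (3.1) give at once

$$
(N-p-2)F_p-(N+1)p=-q(q+3)+K_p+O(N^{-1}).\tag{3.2}
$$

This is all that HD1 and HD2 require.

The remainder in Theorem 3.3 of SNF is also meaningful when $p/N\to1$. To cover that range, we show that (3.2) holds for all $p\le N-3$. The idea is that of their Theorem 3.1, used for one column at a time.

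Suppose $p>q$. After a rotation of the variables, the last $p-q$ columns of $Y$ have mean zero. Write $Y=(Y_0,\boldsymbol y)$ and $T_0=Y_0'Y_0$, and put $\nu=N-p-2$. Given $Y_0$, the least squares regression of $\boldsymbol y$ on $Y_0$ has coefficient $\boldsymbol\gamma\sim N(\boldsymbol0,T_0^{-1})$ and an independent residual sum of squares $r\sim\chi^2_{\nu+2}$. The diagonal blocks of $T^{-1}$ are $T_0^{-1}+\boldsymbol\gamma\boldsymbol\gamma'/r$ and $1/r$, with conditional means $(1+1/\nu)T_0^{-1}$ and $1/\nu$. Hence

$$
\nu F_p=(\nu+1)F_{p-1}+N+1 .
$$

Thus deleting the last column changes neither the left side of (3.2) nor $D$. We may delete columns until $p=q$, where (3.2) is already proved, with $c_1=1/2$.

Multiplying (3.2) by $N/(N-p-2)$, and doing the same for the first $k$ variables, we obtain

$$
NF_j-\beta_j(K_j)=\frac{(q+2)K_j+O(1)}{N-j-2}=O\Big(\frac1{N-j-2}\Big),\qquad j=k,p .
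$$

Together with (2.1) and (2.3), this proves the following theorem.

**Theorem 3.2.** *Let $q$ be fixed, $1\le k\le p\le N-3$ and $k\le N-q-3$. For normal populations with a common covariance matrix, whether or not $M_k$ is true,*

$$
b_k=b_{HD}+\frac{N-q-2}{N-p-2}\,O(N^{-1})+\frac{N-q-2}{N-k-2}\,O(N^{-1})
$$

*as $N\to\infty$, with constants depending only on $q$.*

This is Theorem 3.3 of SNF with $N^{-1}$ in place of $N^{-1/2}$. The conditions on $k$ and $p$ say only that the denominators in $b_{HD}$ are positive.

## 4. Unbiasedness of the High-Dimensional AIC

The estimator requires no further calculation.

**Theorem 4.1.** *Assume normal populations with a common covariance matrix. Under* HD, *and in particular under* HD1 *or* HD2,

$$
\mathrm E(\hat b_{HD})=b_k+O(N^{-1}),\qquad \mathrm E(\mathrm{HAIC})=R_k+O(N^{-1}).
$$

*The remainders are uniform in $k$, $p$, the group sizes, the means and $\Sigma$, and $M_k$ need not be true.*

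**Proof.** By Lemma 3.1 and (3.1), $\mathrm E(\hat K_j)=K_j+O(N^{-1})$ for $j=k,p$. Each $\beta_j$ is affine, with slope $(N-q-2)/(N-j-2)$, which is bounded under HD. So (2.3) gives $\mathrm E(\hat b_{HD})=b_{HD}+O(N^{-1})$. Theorem 3.2 gives $b_{HD}=b_k+O(N^{-1})$. The second assertion follows from $R_k=\mathrm E(\ell_k)+b_k$. $\square$

This contains Theorem 4.2 of SNF, whose remainder under HD2 is $O(N^{-1/2})$. Their Theorem 4.1, on $\hat\eta_{ij}$, is contained in Lemma 3.1.

## 5. Concluding Remarks

Theorem 3.1 explains why one polynomial $\kappa$ governs the bias correction in both the large-sample and the high-dimensional case: it occurs in a finite-sample identity, before any limit is taken. There it is evaluated at the unobservable matrix $\tilde D$. Replacing $\tilde D$ by $D$ leads to $b_{HD}$, and replacing it by $\hat D$ leads to HAIC.

Normality and a fixed number of groups are used throughout. The expansion of $b_k$ allows $p/N\to1$, whereas the unbiasedness of HAIC is proved, as in SNF, only when $p/N$ stays away from one.

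## A. Proofs of Theorem 3.1 and Lemma 3.1

Below, $\|\cdot\|$ is the operator norm.

**Proof of Theorem 3.1.**

Put $\nu=N-p-2$, $U=YT^{-1}$, $Q=I_{N-1}-YU'$ and $G=\Lambda'U$. Then $Y'U=I_p$ and $U'U=T^{-1}$, and $Q$ is an orthogonal projection with $QU=O$ and $\operatorname{tr}Q=\nu+1$. Write

$$
t=\operatorname{tr}T^{-1},\quad a=\operatorname{tr}T^{-1}\Lambda'\Lambda,\quad g=\operatorname{tr}G,\quad s=\operatorname{tr}T^{-1}G,
$$

so that $F_p=\mathrm E[(N+1)t+a]$. Differentiation gives

$$
d(T^{-1})=-T^{-1}dY'\,U-U'dY\,T^{-1},\qquad dU=Q\,dY\,T^{-1}-U\,dY'\,U.\tag{A.1}
$$

For a matrix function $\Phi(Y)$ of the same size as $Y$, we apply (F1) to each entry and sum:

$$
\mathrm E\operatorname{tr}(Y-\Lambda)'\Phi=\mathrm E\operatorname{div}\Phi,\qquad
\operatorname{div}\Phi=\sum_{i,j}\frac{\partial\Phi_{ij}}{\partial Y_{ij}}.\tag{A.2}
$$

We use this for $\Phi=U$, $\Lambda T^{-1}$, $gU$ and $UG$, for which (F1) is justified as follows. Almost surely $Y$ keeps rank $p$ when any one row is removed, so these functions are smooth in each single entry on the whole real line. Since $\|U\|^2\le t$, (A.1) bounds them and their first derivatives by a multiple of $1+t^{3/2}$. Finally $t\le\operatorname{tr}W^{-1}$, which has a finite second moment by (F2), because $N-p-q\ge5$.

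The divergence is the trace of the linear map $dY\mapsto d\Phi$. A term $P_1\,dY\,P_2$ contributes $\operatorname{tr}P_1\operatorname{tr}P_2$, and a term $P_1\,dY'\,P_2$ contributes $\operatorname{tr}P_1'P_2$. From (A.1) we read off the following table.

| $\Phi$ | $\operatorname{tr}(Y-\Lambda)'\Phi$ | $\operatorname{div}\Phi$ |
|---|---|---|
| $U$ | $p-g$ | $\nu t$ |
| $\Lambda T^{-1}$ | $g-a$ | $-s-gt$ |
| $gU$ | $g(p-g)$ | $\nu gt-s$ |
| $UG$ | $g-\operatorname{tr}G^2$ | $(\nu-1)s$ |

In the third row, $-s$ is the value of $dg=\operatorname{tr}\Lambda'dU$ at $dY=U$. In the fourth row,

$$
d(UG)=Q\,dY\,T^{-1}G-U\,dY'\,UG+U\Lambda'Q\,dY\,T^{-1}-UG\,dY'\,U,
$$

and the four terms contribute $(\nu+1)s$, $-s$, $0$ and $-s$.

By (A.2), the two scalar entries in each row have the same expectation. The second and third rows give

$$
\nu\,\mathrm Ea=\nu\,\mathrm E(g+gt+s)=\mathrm E\big[(N-2)g-g^2+(\nu+1)s\big].
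$$

Using the first row for $t$, and then the fourth for $s$, we get

$$
\begin{aligned}
\nu F_p&=(N+1)p-\mathrm E(3g+g^2)+(\nu+1)\,\mathrm Es\\
&=(N+1)p-\mathrm E(2g+g^2+\operatorname{tr}G^2)+\frac2{\nu-1}\,\mathrm E(g-\operatorname{tr}G^2).
\end{aligned}
$$

The matrices $G=\Lambda_1'ZT^{-1}$ and $I_q-\tilde D=ZT^{-1}\Lambda_1'$ have the same nonzero roots. Therefore

$$
2g+g^2+\operatorname{tr}G^2=q(q+3)-\kappa(\tilde D),\qquad
g-\operatorname{tr}G^2=\operatorname{tr}(\tilde D-\tilde D^2),
$$

and the theorem follows. $\square$

**Proof of Lemma 3.1.**

Put $c=p/N$, $V=Z-\Lambda_1$ and $A=D^{1/2}$, and define

$$
J=\begin{pmatrix}AZ\\ V\end{pmatrix},\qquad S=\rho\,JW^{-1}J',\qquad
S_0=\frac1N\mathrm E(JJ')=\begin{pmatrix}I_q-\rho D&cA\\ cA&cI_q\end{pmatrix}.
$$

Let $\Delta=S-S_0$, with $q\times q$ blocks $\Delta_{ij}$. We first show that

$$
\|\mathrm E\Delta\|=O(N^{-1}),\qquad \mathrm E\|\Delta\|^2=O(N^{-1}).\tag{A.3}
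$$

Fix a unit vector $\boldsymbol e\in\mathbb R^{2q}$ and put $\boldsymbol w=J'\boldsymbol e$. Since $\|A\|\le1$ and $A\Lambda_1\Lambda_1'A=N(I_q-D)$, the vector $\boldsymbol w$ is normal with covariance $\sigma^2I_p$, where $\sigma^2\le2$ and $|\mathrm E\boldsymbol w|^2\le N$. Unless $\boldsymbol w$ vanishes identically, which is a trivial case, (F2) gives

$$
\boldsymbol e'S\boldsymbol e=\frac{|\boldsymbol w|^2}{N}\cdot\frac{N-p}{\chi^2_{N-p-q}},
$$

with independent factors. The first factor has mean $\boldsymbol e'S_0\boldsymbol e\le3$ and variance $(2p\sigma^4+4\sigma^2|\mathrm E\boldsymbol w|^2)/N^2\le16/N$. Under HD, the second has mean $1+O(N^{-1})$ and variance $O(N^{-1})$. Thus $\boldsymbol e'\Delta\boldsymbol e$ has first and second moments of order $N^{-1}$. As $\Delta$ is symmetric and of fixed size, polarization gives (A.3).

Next, $(I_q+ZW^{-1}Z')Z=ZW^{-1}T$, so that $ZT^{-1}=\rho\hat DZW^{-1}$. (This is the rank-$q$ form of the inversion formula that Fujikoshi (2002) used for two groups.) Hence $\tilde D=\rho\hat D(I_q+ZW^{-1}V')$, and in terms of $\Delta$,

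$$
A^{-1}\hat DA=(I_q+\Delta_{11})^{-1}D,\qquad
A^{-1}\tilde DA=(I_q+\Delta_{11})^{-1}(D+\Delta_{12}A).\tag{A.4}
$$

Let $C$ be $\hat D$ or $\tilde D$. The function $h$ is invariant under similarity, and $\|D\|\le1$. So for $\|\Delta\|\le1/2$, (A.4) yields

$$
h(C)=h(D)+L(\Delta)+O(\|\Delta\|^2),\tag{A.5}
$$

where $L$ is a nonrandom linear form with bounded coefficients.

Formula (A.5) remains true for $\|\Delta\|>1/2$. Indeed, $\|\hat D\|\le\rho^{-1}$. Also $T\ge Z'Z$ and $T\ge W$ imply $\|ZT^{-1/2}\|\le1$ and $\|VT^{-1/2}\|^2\le\|S\|/\rho$, whence

$$
\|\tilde D\|=\|I_q-ZT^{-1}Z'+ZT^{-1}V'\|\le2+(\|S\|/\rho)^{1/2}.
$$

Since $h$ has degree at most two and $\|S_0\|\le3$, each of $h(C)$, $h(D)$ and $L(\Delta)$ is $O(1+\|\Delta\|)$. On $\|\Delta\|>1/2$ this is $O(\|\Delta\|^2)$.

Taking expectations in (A.5) and using (A.3) completes the proof. $\square$
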